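# Structural Monotonicity of Interval Quadratic Programming: Exact Characterization and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider strictly convex quadratic programs with two-sided linear inequalities and linear equalities, whose linear cost and right-hand sides depend affinely on an interval-valued parameter. We call the solution *structurally monotone* if it is monotone in each parameter entry for all values of the constant terms. Ishizaki, Koike, Ramdani and Imura gave sufficient conditions for this property under box constraints, for special Hessians and equalities. We give a necessary and sufficient condition without these restrictions. For rational data it can be checked in time $2^\kappa$ times a polynomial, where $\kappa$ is the largest number of constraint values that fail to be structurally monotone in one parameter entry. For their model, this yields a polynomial-time test for every positive definite Hessian and all equality constraints. If each variable has its own parameter, the test reduces to $O(n^3)$ explicit sign conditions. We also show that the general problem is coNP-complete, that exponential dependence on $\kappa$ is unavoidable under the exponential time hypothesis, and that monotonicity of a single instance is coNP-hard to decide.

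## I. Introduction

Operation plans are often made when a forecast is known only to lie in a box. The planner then needs the range of each optimal decision over that box. For quadratic programming this is difficult, because the minimizer is a piecewise affine function that may have exponentially many pieces. Ishizaki, Koike, Ramdani and Imura [1] observed that two quadratic programs per variable suffice if the minimizer is monotone in each parameter entry. The approach was subsequently developed for day-ahead dispatch [2] and for the state of charge of batteries [3].

The conditions in [1] are only sufficient, and they concern box constraints. Theorem 1 there excludes equality constraints, and its hypotheses force the Hessian or its inverse to be an M-matrix. Theorem 2 there requires the identity Hessian and equalities with positive coefficients on disjoint supports. More general constraints are left as future work.

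In this paper, we determine exactly when the conclusion of these theorems holds, and how hard this is to decide.

- Theorem 1 is a necessary and sufficient test for any positive definite Hessian, any two-sided inequalities and any equalities. Its cost is exponential only in the number of constraints whose values are not structurally monotone. It gives a polynomial-time test for the model of [1] (Corollary 1).
- Theorem 2 is a closed-form test for the case in which each constraint has its own parameter. It needs no linear programming.
- Theorem 3 shows that several neighboring problems are intractable. In particular, monotonicity of *one* variable in *one* parameter is coNP-complete in a model where monotonicity of *all* variables in *all* parameters is decidable in polynomial time.

Monotone solutions of parametric complementarity problems were characterized by Cottle [4] and Megiddo [5], and are related to $n$-step vectors and hidden Minkowski matrices [6], [7]. For separable costs there is a combinatorial theory of substitutes and complements [8], [9]. Our preliminary Proposition 1, which involves exponentially many signs, is in this tradition.

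The closest algorithmic result that we know is due to Kosachev [10, Theorem 6.2]. For positive definite $Q$, it decides in polynomial time whether $Q_{\mathcal F\mathcal F}^{-1}\mathbf 1\ge0$ for all index sets $\mathcal F$, and it has a variant for the simplex. In our terms, the first case has fixed box constraints, one parameter with a particular direction, and all signs positive. Theorem 1 removes these restrictions. As in [10], we use positive diagonal perturbations to handle weak inequalities. Li, Liu and You [11] proved hardness of the related problem of computing Lipschitz constants of parametric quadratic programs.

We borrow three further ideas. The first is the representation of a weighted least squares solution as an average of basic solutions [12]. The second is Jansson's exploration of a connected solution set by linear programs, one orthant at a time [13]. The third is that a constant sign pattern of an inverse determines the vertex at which each of its entries is extreme [14].

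Section II states the problem. Section III contains the characterization, the two tests and the hardness results. Section IV treats power supply scheduling with a ramping cost, and Section V concludes.

*Notation.* We write $\mathbb N[n]:=\{1,\dots,n\}$. The $i$th unit vector is $e_i$, the matrix with columns $e_i$, $i\in\mathcal K$, is $e_{\mathcal K}$, and $\mathbf 1_{\mathcal K}$ is the indicator vector of $\mathcal K$. Submatrices and subvectors are $M_{\mathcal K\mathcal J}:=e_{\mathcal K}^{\mathsf T}Me_{\mathcal J}$ and $q_{\mathcal K}:=e_{\mathcal K}^{\mathsf T}q$. An empty determinant equals $1$. For a vector $\theta$, we put $\Theta:=\operatorname{diag}(\theta)$ and $\theta^{\mathcal K}:=\prod_{k\in\mathcal K}\theta_k$. The *graph* of a symmetric matrix $W$ joins $k\ne l$ when $W_{kl}\neq0$. In complexity statements the data are rational and $L$ is their encoding length. We use that linear systems and linear programs are solvable in polynomial time [15].

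## II. Problem Formulation

For $d\in\mathbb R^\nu$, consider

$$
x^*(d)=\arg\min_{x\in\mathbb R^n}\ \tfrac12x^{\mathsf T}Qx-(p+Pd)^{\mathsf T}x
\quad\text{s.t.}\quad
\begin{cases}b^-\le Cx-Hd\le b^+\\ Ax=b+Bd.\end{cases}
\tag{1}
$$

Here $Q=Q^{\mathsf T}$ is positive definite, $C\in\mathbb R^{m\times n}$ is arbitrary, and $b^-<b^+$. The matrix $A$ has full row rank, and the equalities may be absent.

We call $(Q,P,C,H,A,B)$ the *structure*. An *instance* of it consists of the constant terms $(p,b,b^-,b^+)$ and a box $[\underline d,\overline d]$ with nonempty interior on which (1) is feasible. The model of [1] is the case

$$
C=I_n,\qquad H=\delta_1e_{\mathbb N[\nu]},\qquad P=\delta_2e_{\mathbb N[\nu]},\qquad B=0,
\tag{2}
$$

with $\nu\le n$ and $\delta_1,\delta_2\ge0$.

An *output* is a function $z(d)=c^{\mathsf T}x^*(d)+f^{\mathsf T}d$. Examples are the entries of $x^*$ and of the vector of *constraint values* $y^*(d):=Cx^*(d)-Hd$.

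*Definition 1:* An output $z$ is *monotone in $d_j$* on an instance if there is $\sigma_j\in\{-1,1\}$ such that

$$
\sigma_j\bigl(z(d+te_j)-z(d)\bigr)\ge0
$$

whenever $t>0$ and $d,\,d+te_j\in[\underline d,\overline d]$. It is *structurally monotone in $d_j$* if this holds on every instance, with a sign that may depend on the instance. A vector of outputs is (structurally) monotone if each of its entries is so in every $d_j$.

As noted in [1], a monotone output attains its maximum at the vertex with $d_j=\overline d_j$ for $\sigma_j=1$ and $d_j=\underline d_j$ for $\sigma_j=-1$. It attains its minimum at the opposite vertex. The theorems of [1] assert that $x^*$ is structurally monotone for certain structures. We address the full question.

*Problem 1:* Given a structure and a list of outputs, decide whether the outputs are structurally monotone, and if so find the signs.

## III. Characterization of Structural Monotonicity

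### A. Sign Condition under General Linear Constraints

Fix $j\in\mathbb N[\nu]$ and an output $z$. Let the columns of $V$ be a basis of $\ker A$, and let $\eta$ minimize $\frac12\xi^{\mathsf T}Q\xi-(Pe_j)^{\mathsf T}\xi$ subject to $A\xi=Be_j$. Define

$$
Q_V:=V(V^{\mathsf T}QV)^{-1}V^{\mathsf T},\qquad W:=CQ_VC^{\mathsf T},\qquad q:=C\eta-He_j .
\tag{3}
$$

The matrix $W$ is positive semidefinite. For given $\lambda\in\mathbb R^m$, the system

$$
Q\xi+C^{\mathsf T}\lambda+A^{\mathsf T}\mu=Pe_j,\qquad A\xi=Be_j
\tag{4}
$$

has a unique solution, with $\xi=\eta-Q_VC^{\mathsf T}\lambda$. The vector $u:=C\xi-He_j$ then satisfies

$$
u+W\lambda=q.
\tag{5}
$$

Since $\ker W=\ker(Q_VC^{\mathsf T})$, the vector $u$ determines $\xi$. Hence there is an affine function $\ell$ on $q+\operatorname{im}W$ with $\ell(u)=c^{\mathsf T}\xi+f_j$. For the output $y_k^*$ we have $\ell(u)=u_k$.

Let $\mathfrak I$ be the family of $\mathcal K\subseteq\mathbb N[m]$ with $\det W_{\mathcal K\mathcal K}>0$. Equivalently, the rows of $A$ and $e_{\mathcal K}^{\mathsf T}C$ are linearly independent. For $\mathcal K\in\mathfrak I$, equation (5) has exactly one solution with $u=0$ on $\mathcal K$ and $\lambda=0$ off $\mathcal K$. Its $u$-part is

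$$
u^{\mathcal K}:=q-We_{\mathcal K}W_{\mathcal K\mathcal K}^{-1}q_{\mathcal K}.
$$

Thus $\ell(u^{\mathcal K})$ is the slope of $z$ in $d_j$ while the active set is $\mathcal K$. Finally, put

$$
\mathcal U:=\operatorname{conv}\{u^{\mathcal K}:\mathcal K\in\mathfrak I\},\qquad
u(\theta):=(I+W\Theta)^{-1}q\quad(\theta\in\mathbb R^m_{\ge0}).
$$

Lemmas 1–3 below hold for any positive semidefinite $W$ and any $q$.

*Lemma 1:*

(a) For $\theta\ge0$, the vector $u(\theta)$ is the convex combination

$$
u(\theta)=\sum_{\mathcal K\in\mathfrak I}\frac{\theta^{\mathcal K}\det W_{\mathcal K\mathcal K}}{\det(I+W\Theta)}\,u^{\mathcal K}.
\tag{6}
$$

(b) Each $u^{\mathcal K}$ lies in the closure of $\{u(\theta):\theta>0\}$.

(c) If $(\lambda,u)$ satisfies (5) and $\lambda_ku_k\ge0$ for all $k$, then $u\in\mathcal U$.

*Proof:* Part (a) is Lemma 5 in the Appendix. It gives $u(t\mathbf 1_{\mathcal K})\to u^{\mathcal K}$ as $t\to\infty$, and (b) follows by continuity.

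For (c), let $\varepsilon>0$. Put $\theta_k=\lambda_k/u_k$ if $u_k\ne0$, and $\theta_k=1/\varepsilon$ otherwise. Let $u'=u(\theta)$, $\lambda'=\Theta u'$, $\Delta u=u'-u$ and $\Delta\lambda=\lambda'-\lambda$. Then $\Delta u=-W\Delta\lambda$, and

$$
\Delta\lambda_k\Delta u_k=
\begin{cases}\theta_k(\Delta u_k)^2\ge0,&u_k\neq0\\
\varepsilon\lambda_k'(\lambda_k'-\lambda_k)\ge-\varepsilon\lambda_k^2/4,&u_k=0.\end{cases}
$$

Therefore $\|\Delta u\|^2\le\|W\|\,\Delta\lambda^{\mathsf T}W\Delta\lambda\le\varepsilon\|W\|\|\lambda\|^2/4$. Since $u'\in\mathcal U$ and $\mathcal U$ is closed, letting $\varepsilon\to0$ proves (c). ■

*Proposition 1:* The output $z$ is structurally monotone in $d_j$ if and only if there is $\sigma_j\in\{-1,1\}$ with $\sigma_j\ell\ge0$ on $\mathcal U$. This sign is then valid on every instance.

*Proof:* A feasible $x$ is optimal in (1) if and only if

$$
Qx-p-Pd+C^{\mathsf T}\pi+A^{\mathsf T}\mu=0
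\tag{7}
$$

for some $\pi,\mu$, where $\pi_k>0$ only if constraint $k$ is at its upper bound and $\pi_k<0$ only if it is at its lower bound.

*Sufficiency.* Let $\xi,\lambda,u$ be the difference quotients of $x^*,\pi,y^*$ between $d$ and $d+te_j$. They satisfy (4) and (5), and the sign rule for $\pi$ gives $\lambda_ku_k\ge0$. By Lemma 1(c), $u\in\mathcal U$. The difference quotient of $z$ is $\ell(u)$, which has the required sign.

*Necessity.* Suppose that $\ell(u^{\mathcal K_0})>0>\ell(u^{\mathcal K_1})$. Choose such a pair with $\mathcal J:=\mathcal K_0\cup\mathcal K_1$ as small as possible. We construct one instance in which both slopes occur.

First, no $u_k(\theta)$ with $k\in\mathcal J$ vanishes for all $\theta\ge0$ with support $\mathcal J$. Otherwise, comparing coefficients in (6) gives $u_k^{\mathcal K}=0$ for all $\mathcal K\subseteq\mathcal J$ in $\mathfrak I$. The solution of (5) for $\mathcal K\setminus\{k\}$ then also satisfies the equations for $\mathcal K$, so $u^{\mathcal K}=u^{\mathcal K\setminus\{k\}}$. Deleting $k$ from both sets contradicts minimality.

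These functions are rational, so there is $\theta\geq 0$ with support $\mathcal J$ such that $u:=u(\theta)$ has no zero entry on $\mathcal J$. Let $\lambda=\Theta u$, and let $\xi$ solve (4). Define

$$
\pi^0_k:=\begin{cases}-\lambda_k,&k\in\mathcal K_0\setminus\mathcal K_1\\-\lambda_k/2,&k\in\mathcal K_0\cap\mathcal K_1\\0,&k\notin\mathcal K_0,\end{cases}
\qquad \pi^1:=\pi^0+\lambda .
$$

Then $\pi^0$ has support $\mathcal K_0$ and the signs of $-u$ there, while $\pi^1$ has support $\mathcal K_1$ and the signs of $u$ there.

Set $b=0$ and $p=C^{\mathsf T}\pi^0$. Choose $[b_k^-,b_k^+]$ to contain $0$ and $u_k$, with $0$ an endpoint exactly when $k\in\mathcal K_0$ and $u_k$ an endpoint exactly when $k\in\mathcal K_1$. By (7), $x^*(0)=0$ with multiplier $\pi^0$, and $x^*(e_j)=\xi$ with multiplier $\pi^1$.

At both points the active constraints are linearly independent, and the active inequalities have nonzero multipliers. Hence the active sets $\mathcal K_0$ and $\mathcal K_1$ persist on the cubes $[-\varepsilon,\varepsilon]^\nu$ and $e_j+[-\varepsilon,\varepsilon]^\nu$ for small $\varepsilon$. The convex hull of these cubes is a box on which (1) is feasible. On this box $z$ has both a positive and a negative slope in $d_j$. ■

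Proposition 1 shows that examining all solution candidates, as is done in [1], loses nothing. The proof of sufficiency remains valid if some bounds are infinite, whereas the proof of necessity uses both bounds. The condition still involves up to $2^m$ active sets, and we now remove this enumeration.

### B. Test by Linear Programming

Call constraint $k$ *silent* if $u_k^{\mathcal K}=0$ for all $\mathcal K\in\mathfrak I$, and *reversible* if $u_k^{\mathcal K}$ takes both a positive and a negative value. Let $\kappa_j$ be the number of reversible constraints, and let $\kappa:=\max_j\kappa_j$. By Proposition 1, $\kappa_j$ counts the entries of $y^*$ that are not structurally monotone in $d_j$.

*Lemma 2:*

(a) Constraint $k$ is silent if and only if $q$ vanishes on the connected component of $k$ in the graph of $W$.

(b) A nonsilent constraint $k$ is reversible if and only if $u_k(\theta)=0$ for some $\theta>0$.

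*Proof:* By Lemma 1, $k$ is silent if and only if $u_k(\theta)\equiv0$. If $q$ vanishes on the component of $k$, this follows from the block structure of $I+W\Theta$.

Otherwise, let $k=k_0,k_1,\dots,k_r$ be a shortest path from $k$ to the support of $q$. For small $\theta$ we have $u(\theta)=\sum_{i\ge0}(-W\Theta)^iq$. A shortest path has no chords, so the coefficient of $\theta_{k_1}\cdots\theta_{k_r}$ in $u_k(\theta)$ is the single product

$$
(-1)^rW_{k_0k_1}\cdots W_{k_{r-1}k_r}q_{k_r}\neq0.
$$

This proves (a).

For $\theta>0$ all weights in (6) are positive. A zero of $u_k(\theta)$ therefore forces a nonsilent $k$ to be reversible. Conversely, if $k$ is reversible, then $u_k$ takes both signs on the open orthant by Lemma 1(b), and so it has a zero there. ■

For $s\in\{-1,0,1\}^m$, define the polyhedron

$$
\mathcal P(s):=\{(\lambda,u):\ u+W\lambda=q,\ \ (\lambda_k,u_k)\in s_k\mathbb R^2_{\ge0}\ \text{for all }k\}.
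$$

In particular, $s_k=0$ imposes $\lambda_k=u_k=0$. Call a point of $\mathcal P(s)$ *balanced* if $\lambda$ and $u$ have the same support. As $s$ varies, the balanced points are exactly the pairs $(\Theta u(\theta),u(\theta))$ with $\theta>0$.

*Lemma 3:* Whether $\mathcal P(s)$ contains a balanced point can be decided by $O(m^2)$ linear programs.

*Proof:* If $\mathcal P(s)$ is empty, answer no. Otherwise, for each $k$ with $s_k\ne0$, maximize $s_k\lambda_k$ and $s_ku_k$ separately. If one of these maxima is zero, every balanced point has $\lambda_k=u_k=0$. We then replace $s_k$ by $0$ and restart, which happens at most $m$ times.

If no maximum is zero, each of these coordinates is nonzero at some point of $\mathcal P(s)$. The average of such points is balanced, and we answer yes. ■

*Theorem 1:* Consider any structure in (1), any output $z$ and any $j$. In time $2^{\kappa_j}L^{O(1)}$ one can find the reversible constraints and a set $\Sigma$ of $2^{\kappa_j}$ sign vectors with the following property: $z$ is structurally monotone in $d_j$ if and only if

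$$
\min_{s\in\Sigma}\ \min_{(\lambda,u)\in\mathcal P(s)}\sigma_j\ell(u)\ge0
\tag{8}
$$

for some $\sigma_j\in\{-1,1\}$. Condition (8) can be checked within the same time, and $\sigma_j$ is then valid on every instance. Moreover, for a given integer $h\geq0$, whether $\kappa_j\le h$ can be decided in time $2^hL^{O(1)}$.

*Proof:* Compute the set $\mathcal N$ of nonsilent constraints by Lemma 2(a), and let $s^0:=\operatorname{sign}u(\mathbf 1)$. For $\mathcal R\subseteq\mathcal N$, let $\Sigma(\mathcal R)$ consist of the sign vectors that equal $s^0$ off $\mathcal R$ and have entries $\pm1$ on $\mathcal R$. Proceed as follows.

1. Set $\mathcal R:=\{k\in\mathcal N:s_k^0=0\}$.
2. For each $s\in\Sigma(\mathcal R)$ and $i\in\mathcal N\setminus\mathcal R$, test whether $\mathcal P(s-s_ie_i)$ contains a balanced point.
3. If a test succeeds, add that $i$ to $\mathcal R$ and return to step 2. Otherwise stop and put $\Sigma:=\Sigma(\mathcal R)$.

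By Lemma 2(b), only reversible constraints enter $\mathcal R$. Hence there are at most $m+1$ passes, each with at most $m2^{\kappa_j}$ applications of Lemma 3.

We claim that, at termination,

$$
\operatorname{sign}u_k(\theta)=s_k^0\qquad\text{for all }\theta>0,\ k\notin\mathcal R.
\tag{9}
$$

This is clear for silent $k$. Suppose that it fails at some $\theta'$. On the segment from $\mathbf 1$ to $\theta'$, let $\theta$ be the first point at which some $u_i$ with $i\in\mathcal N\setminus\mathcal R$ vanishes. At this point $s_k^0u_k(\theta)\ge0$ for all $k\in\mathcal N\setminus\mathcal R$. Thus $(\Theta u(\theta),u(\theta))$ is a balanced point of $\mathcal P(s-s_ie_i)$ for some $s\in\Sigma$, contradicting termination. This proves (9), and by Lemma 2(b) the set $\mathcal R$ contains every reversible constraint.

Let $\mathcal U'$ be the union of the projections of $\mathcal P(s)$, $s\in\Sigma$, onto the $u$-coordinates. It is a finite union of polyhedra, so it is closed. By Lemma 1(c), $\mathcal U'\subseteq\mathcal U$. By (9), it contains $u(\theta)$ for every $\theta>0$, and hence every $u^{\mathcal K}$ by Lemma 1(b).

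An affine function therefore has the same extreme values on $\mathcal U'$ and $\mathcal U$, so Proposition 1 gives (8). Checking (8) takes $2^{\kappa_j+1}$ linear programs, with objective $\pm\bigl(c^{\mathsf T}(\eta-Q_VC^{\mathsf T}\lambda)+f_j\bigr)$. For the last assertion, abort as soon as $|\mathcal R|>h$. ■

Theorem 1 assumes no nondegeneracy, and neither the signs nor $\kappa_j$ need be known in advance. It gives a polynomial-time test whenever the property being tested itself bounds $\kappa_j$.

*Corollary 1:*

(a) For an arbitrary structure, one can decide in polynomial time whether $y^*$ is structurally monotone. If it is, one can also decide this in polynomial time for $x^*$ and for any other output.

(b) Suppose that $C=I_n$ and that each column of $H$ has at most $h$ nonzero entries, with $Q,P,A,B$ otherwise arbitrary. Then structural monotonicity of $x^*$ can be decided in time $2^hL^{O(1)}$. In particular, it can be decided in polynomial time for the model (2).

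*Proof:* For (a), apply Theorem 1 with $h=0$ to each $j$. For (b), note that $x_k^*$ and $y_k^*$ have the same increments in $d_j$ when $H_{kj}=0$. Structural monotonicity of $x^*$ thus implies $\kappa_j\le h$ for all $j$. Test this first, and if it holds, check (8) for each $x_i^*$. ■

### C. Closed-Form Test with One Parameter per Constraint

In this subsection, assume that

$$
\nu=m,\quad H=\delta_1I_m,\quad P=\delta_2C^{\mathsf T},\quad B=0,\quad \delta_1,\delta_2\ge0,\quad\delta_1+\delta_2>0,
\tag{10}
$$

and take $Cx^*$ as the vector of outputs. For $C=I_n$, this is the model (2) with $\nu=n$. For $\mathcal K\in\mathfrak I$, define the positive semidefinite matrix

$$
G^{\mathcal K}:=W-We_{\mathcal K}W_{\mathcal K\mathcal K}^{-1}e_{\mathcal K}^{\mathsf T}W .
$$

*Lemma 4:* Under (10), $Cx^*$ is structurally monotone if and only if no off-diagonal entry $G^{\mathcal K}_{ij}$ takes both a positive and a negative value as $\mathcal K$ ranges over $\mathfrak I$.

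*Proof:* Here $q=\delta_2We_j-\delta_1e_j$. The slopes of $Cx^*$ in $d_j$ are

$$
u^{\mathcal K}+\delta_1e_j=\delta_2G^{\mathcal K}e_j+\delta_1We_{\mathcal K}W_{\mathcal K\mathcal K}^{-1}e_{\mathcal K}^{\mathsf T}e_j
=\begin{cases}\delta_2G^{\mathcal K}e_j,&j\notin\mathcal K\\[2pt] \delta_1G^{\mathcal K\setminus\{j\}}e_j\big/G_{jj}^{\mathcal K\setminus\{j\}},&j\in\mathcal K.\end{cases}
$$

In the second case we used $G^{\mathcal K}e_j=0$, together with the fact that exactly one vector in $\operatorname{im}(We_{\mathcal K})$ agrees with $e_j$ on $\mathcal K$.

Conversely, if $G^{\mathcal K}e_j\ne0$, then $j\notin\mathcal K$ and $G_{jj}^{\mathcal K}>0$, so $\mathcal K\cup\{j\}\in\mathfrak I$. Hence the nonzero slope vectors are, up to positive factors, exactly the nonzero vectors $G^{\mathcal K}e_j$. Since $G^{\mathcal K}_{jj}\ge0$, Proposition 1 completes the proof. ■

Define

$$
G(\theta):=(I+W\Theta)^{-1}W,\qquad\sigma_{ij}:=\operatorname{sign}G_{ij}(\mathbf 1).
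$$

For $i\ne j$, let $\mathcal O:=\mathbb N[m]\setminus\{i,j\}$ and $\mathcal K_{ij}:=\{k\in\mathcal O:\sigma_{ij}\sigma_{ik}\sigma_{kj}=1\}$. Let $D_1(t)$ and $D_2(t)$ be the diagonal matrices on $\mathcal O$ whose $k$th entries are $t$ and $1$, respectively, if $k\in\mathcal K_{ij}$, and $1$ and $t$ otherwise. Put

$$
\varphi_{ij}(t):=\sigma_{ij}\det\begin{bmatrix}D_1(t)+W_{\mathcal O\mathcal O}D_2(t)&W_{\mathcal Oj}\\W_{i\mathcal O}D_2(t)&W_{ij}\end{bmatrix}.
\tag{11}
$$

This polynomial has degree at most $m-2$. Call a pair $i\ne j$ *connected* if both indices lie in the same component of the graph of $W$.

*Theorem 2:* Under (10), $Cx^*$ is structurally monotone if and only if, for every connected pair, $\sigma_{ij}\ne0$ and all coefficients of $\varphi_{ij}$ are nonnegative. In that case $(Cx^*)_i$ is nondecreasing, nonincreasing or constant in $d_j$ according as $\sigma_{ij}$ is $1$, $-1$ or $0$. Given $W$, the condition can be checked with $O(m^6)$ arithmetic operations.

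*Proof:* For $\mathcal K\subseteq\mathcal O$, put

$$
a_{ij|\mathcal K}:=\det\begin{bmatrix}W_{\mathcal K\mathcal K}&W_{\mathcal Kj}\\W_{i\mathcal K}&W_{ij}\end{bmatrix}.
$$

Apply Lemma 5 with $q=We_j$. It shows that $a_{ij|\mathcal K}=G_{ij}^{\mathcal K}\det W_{\mathcal K\mathcal K}$ for $\mathcal K\in\mathfrak I$, and that $a_{ij|\mathcal K}=0$ otherwise. Sets containing $i$ or $j$ contribute nothing to its expansion. That expansion, and the same column expansion of (11), give

$$
\det(I+W\Theta)\,G_{ij}(\theta)=\sum_{\mathcal K\subseteq\mathcal O}a_{ij|\mathcal K}\,\theta^{\mathcal K},\qquad
\varphi_{ij}(t)=\sigma_{ij}\sum_{\mathcal K\subseteq\mathcal O}a_{ij|\mathcal K}\,t^{|\mathcal K\triangle\mathcal K_{ij}|}.
\tag{12}
$$

If $i\neq j$ are not connected, then $G_{ij}(\theta)$ and all $G_{ij}^{\mathcal K}$ vanish.

*Necessity.* Let $i,j$ be connected. Then $W_{jj}>0$, so Lemma 2(a) with $q=We_j$ shows that some $a_{ij|\mathcal K}$ is nonzero. By Lemma 4, all nonzero ones have the same sign. By (12) this sign is $\sigma_{ij}$, and the coefficients of $\varphi_{ij}$ are nonnegative.

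*Sufficiency.* For a connected pair, $\varphi_{ij}(1)=\det(I+W)\,|G_{ij}(\mathbf 1)|>0$. Hence $\varphi_{ij}(t)>0$ for all $t>0$.

We show that $G_{ij}$ has no zero in the open orthant for any connected pair. Suppose otherwise. By compactness there is a largest $\tau\in(0,1]$ such that the cube $\mathcal B:=[\tau,1/\tau]^m$ contains a zero of $G_{ij}$ for some connected pair. Fix that pair. Since $\sigma_{ij}\neq0$, we have $\tau<1$.

The interior of $\mathcal B$ contains $\mathbf 1$ and no zero of any connected entry. Therefore $\sigma_{kl}G_{kl}\ge0$ on $\mathcal B$ for all connected pairs. Also $G_{kk}\ge0$, because

$$
G(\theta)=W^{1/2}(I+W^{1/2}\Theta W^{1/2})^{-1}W^{1/2}.
$$

Differentiating the inverse gives

$$
\frac{\partial(\sigma_{ij}G_{ij})}{\partial\theta_k}=-\sigma_{ij}G_{ik}G_{kj}.
$$

On $\mathcal B$, this is nonpositive for $k\in\mathcal K_{ij}\cup\{i,j\}$ and nonnegative for all other $k$. So $\sigma_{ij}G_{ij}$ attains its minimum over $\mathcal B$ at the vertex $\theta^*$ with entries $1/\tau$ on $\mathcal K_{ij}\cup\{i,j\}$ and $\tau$ elsewhere. By (12),

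$$
\det(I+W\Theta^*)\,\sigma_{ij}G_{ij}(\theta^*)=\tau^{-|\mathcal K_{ij}|}\varphi_{ij}(\tau)>0 .
$$

This contradicts the existence of a zero in $\mathcal B$.

Consequently $\sigma_{ij}G_{ij}(\theta)>0$ for all $\theta>0$ and all connected pairs. Lemma 1(b) with $q=We_j$ gives $\sigma_{ij}G_{ij}^{\mathcal K}\ge0$. Lemma 4 and its proof now give structural monotonicity with the stated signs.

Finally, each of the $O(m^2)$ polynomials can be interpolated from $m-1$ determinants of order $m-1$. ■

The condition in Theorem 2 does not involve $\delta_1$ or $\delta_2$, so the case distinction in [1, Theorem 1] is unnecessary. For example, an M-matrix $Q$, which is admitted there only for $\delta_1=0$, also works for $\delta_1>0$.

Moreover, the results of [1] cover only the two patterns in which all off-diagonal signs agree, whereas all $2^{n(n-1)/2}$ symmetric $\pm1$ patterns occur. To see this, take $C=I_n$, no equalities and $Q^{-1}=I_n+\varepsilon S$, where $S$ has zero diagonal and the desired signs. Then $G_{ij}^{\mathcal K}=\varepsilon S_{ij}+O(\varepsilon^2)$ for distinct $i,j\notin\mathcal K$, and Lemma 4 applies for small $\varepsilon>0$.

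Theorem 2 also gives the exact range of $\varepsilon$. Let $n=4$, $S_{12}=S_{21}=-1$, and let all other off-diagonal entries be $1$. For $0<\varepsilon<1/\sqrt5$, the matrix $Q$ is positive definite, $\sigma_{ij}=S_{ij}$ for $i\ne j$, and

$$
\begin{aligned}
\varphi_{12}/\varepsilon&=1+2(1+\varepsilon)t+(1-\varepsilon)(1+3\varepsilon)t^2,\\
\varphi_{13}/\varepsilon&=(1-\varepsilon)+(2-\varepsilon^2)t+(1+\varepsilon)t^2,\\
\varphi_{34}/\varepsilon&=(1+\varepsilon)(1-3\varepsilon)+2(1-\varepsilon)t+t^2 .
\end{aligned}
$$

The polynomials $\varphi_{14},\varphi_{23},\varphi_{24}$ equal $\varphi_{13}$. Hence $x^*$ is structurally monotone exactly for $\varepsilon\le1/3$. The triangles $123$ and $134$ have opposite sign products, so no change of signs of the variables turns $Q$ or $Q^{-1}$ into an M-matrix.

### D. Limits of Efficient Testing

We now show that the restrictions in Corollary 1 cannot simply be dropped. We use two known facts. First, it is NP-complete to decide whether a simple graph has an independent set, or a cut, of size at least $\gamma$ [16]. Second, under the exponential time hypothesis, the independent set problem on $N$ vertices has no $2^{o(N)}$-time algorithm [17].

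*Theorem 3:* Consider (1) without equality constraints. The following problems are coNP-complete.

(a) For $C=P=I_n$ and $H=0$, decide whether $x_1^*$ is structurally monotone in $d_2$.

(b) For $C=I_n$ and $\nu=1$, decide whether $x^*$ is structurally monotone.

(c) For $H=0$, $\nu=1$ and at most two nonzero entries in each row of $C$, decide whether $x^*$ is structurally monotone.

Under the exponential time hypothesis, none of them is solvable in time $2^{o(m)}L^{O(1)}$. Furthermore, the following problem is coNP-hard.

(d) For $C=P=I_n$ and $H=0$, decide whether $x^*$ is monotone on a given instance.

*Proof:* By Proposition 1, two active sets with opposite slopes certify a negative answer in (a)–(c). So these problems are in coNP.

All reductions use $Q=I-T$, where $T$ is symmetric with zero diagonal and $\|T\|_\infty<1/2$. For $C=P=I_n$ and $H=0$, the Jacobian of $x^*$ with set of free variables $\mathcal F$ is

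$$
\Gamma^{\mathcal F}:=e_{\mathcal F}Q_{\mathcal F\mathcal F}^{-1}e_{\mathcal F}^{\mathsf T}
=e_{\mathcal F}\sum_{r\ge0}(T_{\mathcal F\mathcal F})^r e_{\mathcal F}^{\mathsf T}.
\tag{13}
$$

The terms of order at least $r$ contribute at most $2\|T\|_\infty^r$ in modulus to any entry.

*(a)* Take a graph with $N$ vertices and an integer $1\le\gamma\le N$. Let $E$ be the identity minus its adjacency matrix. For vertex sets $\mathcal S,\mathcal S'$, the integer $\mathbf 1_{\mathcal S}^{\mathsf T}E\mathbf 1_{\mathcal S'}$ is at most $|\mathcal S\cap\mathcal S'|$ minus the number of edges inside $\mathcal S\cap\mathcal S'$. It is therefore at most the independence number, with equality when $\mathcal S=\mathcal S'$ is a maximum independent set.

Use the indices $1,2$ and two copies $v',v''$ of each vertex, so that $n=2N+2$. With $\varepsilon=1/(10n^4)$, set

$$
T_{1v'}=T_{v''2}=\varepsilon,\qquad T_{v'w''}=\varepsilon E_{vw},\qquad T_{12}=-(\gamma-\tfrac12)\varepsilon^3.
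$$

Extend symmetrically, with zeros elsewhere. Then $\|T\|_\infty\le n\varepsilon$.

We have $\Gamma^{\mathcal F}_{12}=0$ unless $1,2\in\mathcal F$. If $1,2\in\mathcal F$, put $\mathcal S=\{v:v'\in\mathcal F\}$ and $\mathcal S'=\{v:v''\in\mathcal F\}$. In (13), there is no walk of length two from $1$ to $2$. The walks of length three that use $T_{12}$ contribute at most $n^2\varepsilon^5$ in modulus. Thus

$$
\Bigl|\Gamma^{\mathcal F}_{12}-\varepsilon^3\bigl(\mathbf 1_{\mathcal S}^{\mathsf T}E\mathbf 1_{\mathcal S'}-\gamma+\tfrac12\bigr)\Bigr|\le n^2\varepsilon^5+2n^4\varepsilon^4<\tfrac12\varepsilon^3 .
$$

The entry is negative for $\mathcal F=\{1,2\}$. It is positive for some $\mathcal F$ exactly when an independent set of size $\gamma$ exists. Proposition 1 proves (a).

*(b)* Keep this $Q$. Let $g_1=0$ and $g_k=2$ for $k\ne1$, and take $H=g$ and $P=e_2+Qg$. The slope vectors of $x^*$ are $\Gamma^{\mathcal F}e_2+g$. All entries of $\Gamma^{\mathcal F}$ have modulus less than $2$, so every slope except the first is positive. The first is $\Gamma_{12}^{\mathcal F}$, and the argument for (a) applies.

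*(c)* Add a variable $x_0$ and impose the bounds on $y=x-gx_0$. Up to the term containing $p$, take the objective

$$
\tfrac12y^{\mathsf T}Qy+\tfrac12x_0^2-d\,(y_2+x_0).
$$

Then $x_0$ has slope $1$, and $x$ has the same slopes as in (b).

All three reductions have $m=2N+2$, which proves the conditional lower bound.

*(d)* Take a graph with $M$ arbitrarily oriented edges and an integer $1\le\gamma\le M$. Use the indices $1,2$, one index per vertex and one per edge, $n$ in total. Put $\varepsilon=1/(100n^2)$. For each edge $k=(v,w)$, set

$$
T_{k1}=T_{k2}=T_{kv}=\varepsilon^2,\qquad T_{kw}=-\varepsilon^2 .
$$

Set $T_{12}=-(M-\gamma+\frac12)\varepsilon^4$, extend symmetrically, and let all other off-diagonal entries be $\varepsilon^3$. Then $\|T\|_\infty\le n\varepsilon^2$.

Let $p=0$. The bounds are $|x_k|\le\frac32\varepsilon^2$ for edges and $|x_k|\le3$ otherwise. The box is $|d_v|\le1$ for vertices and $|d_k|\le\varepsilon^3$ otherwise.

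By (7), $x^*$ is the projection of $\zeta:=d+Tx^*$ onto the bounds. Since $\|Tx^*\|_\infty\le3n\varepsilon^2$, every non-edge variable is free and satisfies $|x_k^*-d_k|\le3n\varepsilon^2$. For an edge $k=(v,w)$, it follows that

$$
|\zeta_k-\varepsilon^2(d_v-d_w)|\le\varepsilon^3+\varepsilon^2(12n\varepsilon^2+2\varepsilon^3)+3n\varepsilon^3<\varepsilon^2/10 .
$$

An edge can thus be at a bound only if $|d_v-d_w|>1$, in which case $d_v$ and $d_w$ have opposite signs. So the number $\chi(d)$ of edges at a bound never exceeds the maximum cut size. It is $0$ near $d=0$. It equals the maximum cut size near the point with $d_v=\pm0.9$ according to a maximum cut and all other entries zero.

The map $x^*$ is continuous. On each convex set of parameters with a fixed pattern of lower, upper and free variables, it is affine with Jacobian (13). Entries of this Jacobian outside $\mathcal F\times\mathcal F$ vanish, and its diagonal entries are nonnegative. For distinct $i,j\in\mathcal F$ with $\{i,j\}\ne\{1,2\}$, the entry has the sign of $T_{ij}$, since $|T_{ij}|\ge\varepsilon^3>2n^2\varepsilon^4$.

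Finally, the $M-\chi(d)$ free edges each contribute $\varepsilon^4$ to the second-order term of $\Gamma_{12}^{\mathcal F}$. Hence

$$
\Bigl|\Gamma_{12}^{\mathcal F}-\varepsilon^4\bigl(\gamma-\tfrac12-\chi(d)\bigr)\Bigr|\le n\varepsilon^6+2n^3\varepsilon^6<\tfrac12\varepsilon^4 .
$$

The instance is therefore monotone if and only if every cut has size less than $\gamma$. ■

Since $\kappa\le m$ and $h\le m$ in these reductions, the exponential time hypothesis excludes running times $2^{o(\kappa)}L^{O(1)}$ in Theorem 1 and $2^{o(h)}L^{O(1)}$ in Corollary 1(b). Part (d) concerns the model (2) itself. Unless $\mathrm P=\mathrm{NP}$, the polynomial-time test has no counterpart for individual instances.

## IV. Application to Power Supply Scheduling

### A. Monotonicity Analysis

The scheduling problem of [1] has generation $x\in\mathbb R^n$, uncertain demand $d$, two-sided bounds on the battery power $x-d$, and a fixed daily total $\mathbf 1^{\mathsf T}x$. For a single equality of this kind, the characterization takes a simple form. It is related to the theory of quadratic M-convex functions [18].

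*Corollary 2:* Assume (10) with $C=I_n$, $n\ge2$, and let $A$ be a single positive row. Then $x^*$ is structurally monotone if and only if all off-diagonal entries of $Q_V$ are nonpositive.

*Proof:* Here $W=Q_V$ has image $\ker A$. For $i\ne j$, the set $\mathcal K=\mathbb N[n]\setminus\{i,j\}$ belongs to $\mathfrak I$, and $G^{\mathcal K}$ is positive semidefinite of rank one. Its columns lie in $\ker A$ and are supported on $\{i,j\}$, so $G_{ij}^{\mathcal K}<0$. By Lemma 4, structural monotonicity requires $W_{ij}=G_{ij}^{\emptyset}\le0$.

Conversely, suppose that the off-diagonal entries of $W$ are nonpositive. Each $W_{\mathcal K\mathcal K}$ with $\mathcal K\in\mathfrak I$ is then a nonsingular M-matrix, so its inverse is nonnegative. Hence $G_{ij}^{\mathcal K}\le0$ for $i\ne j$, and Lemma 4 applies. ■

The quadratic cost in [1] is $\alpha_1\|x\|^2+\alpha_3\|x-d\|^2$, with $\alpha_1,\alpha_3\ge0$ not both zero. For $n\ge3$ and $\rho>0$, we add the cyclic ramping cost

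$$
\rho(\alpha_1+\alpha_3)\sum_{i=1}^n(x_{i+1}-x_i)^2,\qquad x_{n+1}:=x_1.
$$

After scaling, $Q=I_n+\rho\Lambda$, where $\Lambda$ is the Laplacian of the cycle. Also $\delta_1=1$ and $\delta_2=\alpha_3/(\alpha_1+\alpha_3)$. Neither theorem of [1] covers this case.

Since $Q\mathbf 1=\mathbf 1$, we have $Q_V=Q^{-1}-\mathbf 1\mathbf 1^{\mathsf T}/n$. Write $\rho=\beta/(1-\beta)^2$ with $0<\beta<1$. Direct multiplication shows that

$$
(Q^{-1})_{ij}=\frac{(1-\beta)(\beta^{|i-j|}+\beta^{n-|i-j|})}{(1+\beta)(1-\beta^n)} .
$$

The largest off-diagonal entry occurs at $|i-j|=1$. By Corollary 2, the generation plan is structurally monotone if and only if

$$
n(1-\beta)(\beta+\beta^{n-1})\le(1+\beta)(1-\beta^n).
\tag{14}
$$

### B. Numerical Example

Take hourly periods, so that $n=24$. For $\rho=0.050$, the left and right sides of (14) are approximately $1.0434$ and $1.0455$. The exact limits of the generation plan are then given by $48$ quadratic programs on every instance. The maximum of $x_i^*$ occurs when demand is highest in period $i$ and lowest in all other periods.

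For $\rho=0.051$, the two sides are approximately $1.0615$ and $1.0464$. The proof of Proposition 1 then constructs an instance, with period-dependent prices and battery bounds, whose plan is not monotone.

## V. Conclusion

We have given a necessary and sufficient condition for structural monotonicity of strictly convex interval quadratic programs with two-sided inequalities and equalities. It is decidable in polynomial time for the constraint values of any structure, and for the solution of the model of [1] with any positive definite Hessian and any equalities. With one parameter per constraint, it reduces to the signs of explicit polynomial coefficients. For general structures, the cost is exponential only in the number of reversible constraints, and this dependence is unavoidable under the exponential time hypothesis. We have not treated the computation of exact limits when monotonicity fails.

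## Appendix

The following identity is a form of the averaging formula in [12].

*Lemma 5:* Let $W\in\mathbb R^{m\times m}$ be symmetric positive semidefinite, $q\in\mathbb R^m$ and $\theta\ge0$. Then $\det(I+W\Theta)=\sum_{\mathcal K}\theta^{\mathcal K}\det W_{\mathcal K\mathcal K}\ge1$, and

$$
\det(I+W\Theta)\,e_i^{\mathsf T}(I+W\Theta)^{-1}q=\sum_{\mathcal K\subseteq\mathbb N[m]}\theta^{\mathcal K}\det\begin{bmatrix}W_{\mathcal K\mathcal K}&q_{\mathcal K}\\W_{i\mathcal K}&q_i\end{bmatrix}.
$$

The last determinant equals $\det W_{\mathcal K\mathcal K}\,(q_i-W_{i\mathcal K}W_{\mathcal K\mathcal K}^{-1}q_{\mathcal K})$ if $W_{\mathcal K\mathcal K}$ is nonsingular, and it is zero otherwise.

*Proof:* The first identity follows from multilinearity in the columns. Since

$$
(I+W\Theta)^{-1}q=q-W\Theta(I+W\Theta)^{-1}q,
$$

the Schur complement formula shows that the left side of the second identity equals

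$$
\det\begin{bmatrix}I+W\Theta&q\\e_i^{\mathsf T}W\Theta&q_i\end{bmatrix}.
$$

Expanding the first $m$ columns gives the stated sum.

For nonsingular $W_{\mathcal K\mathcal K}$, apply the Schur complement formula again. If $W_{\mathcal K\mathcal K}v=0$ with $v\ne0$, positive semidefiniteness gives $We_{\mathcal K}v=0$. The first $|\mathcal K|$ columns of the bordered matrix are then linearly dependent. ■
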